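# Global Convergence of a Projected Steepest Descent Method for an Ill-Posed Potential Identification Problem with Positive Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence results for gradient methods for nonlinear ill-posed problems usually need an initial guess close to the solution. We remove this restriction for the standard example of the theory, the identification of $c$ in $-\Delta u+cu=f$, $u|_{\partial\Omega}=g$, from $L^2$-data in at most three dimensions. We assume that $f$ and $g$ have positive lower bounds and that the exact coefficient $c^\dagger$ is nonnegative and bounded. Then steepest descent, truncated at zero and with capped step sizes and Armijo backtracking, converges strongly in $L^2$ from every nonnegative initial guess. No upper bound is imposed on the iterates. With the discrepancy principle the iteration is a regularization method. If $c^\dagger\in H^2$ has a positive lower bound and the initial error, of any size, lies in $H_0^1$, we obtain the rates $O(k^{-1/4})$ and $O(\delta^{1/3})$.

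**Keywords:** *Nonlinear ill-posed problems, parameter estimation, steepest descent method, global convergence, discrepancy principle*

**AMS subject classification:** 65 J 15, 65 J 20, 65 N 21, 35 R 30

## 1. Introduction

This paper deals with the recovery of the coefficient $c$ in

$$-\Delta u+cu=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega \tag{1.1}$$

from a measurement of $u$. Here $\Omega\subset\mathbb R^d$ $(d\le3)$ is a bounded smooth domain or a parallelepiped, $f\in L^2$, and $g$ is the trace of an $H^2$-function. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_r$ for the $L^r$-norm, and $v^\pm=\max\{\pm v,0\}$. Our standing assumptions on $f$, $g$ and the exact coefficient $c^\dagger$ are

$$f\ge f_0>0,\qquad g\ge g_0>0,\qquad 0\le c^\dagger\in L^\infty . \tag{1.2}$$

Let $K=\{c\in L^2:c\ge0\}$. For $c\in K$ let $F(c)=u(c)\in L^2$ be the solution of (1.1), and let $A(c)=-\Delta+c$ with domain $H^2\cap H_0^1$. Then $F'(c)h=-A(c)^{-1}(hu(c))$. The data $y^\delta$ satisfy $\|y^\delta-u^\dagger\|\le\delta\le1$, where $u^\dagger=u(c^\dagger)$.

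Starting from any $c_0\in K$, we consider the iteration

$$c_{k+1}=(c_k+\alpha_ks_k)^+,\qquad s_k=-F'(c_k)^*(F(c_k)-y^\delta)=u(c_k)A(c_k)^{-1}(u(c_k)-y^\delta). \tag{1.3}$$

With $\rho_k=\|F(c_k)-y^\delta\|$ and fixed numbers $0<\underline\alpha\le\overline\alpha$ and $0<\mu<1$, the step sizes are required to satisfy

$$\underline\alpha\le\alpha_k\le\overline\alpha,\qquad \rho_k^2-\rho_{k+1}^2\ge2\mu\langle s_k,c_{k+1}-c_k\rangle\qquad(k\in\mathbb N_0). \tag{1.4}$$

For a suitable $\underline\alpha$, such steps are obtained by capping the *steepest descent* or the *minimal error* step size,

$$\frac{\|s_k\|^2}{\|F'(c_k)s_k\|^2}\qquad\text{or}\qquad\frac{\rho_k^2}{\|s_k\|^2}, \tag{1.5}$$

at $\overline\alpha$ and halving it until the second inequality in (1.4) holds. A small constant step size, i.e. projected Landweber iteration, is covered too. For $\delta>0$ we stop according to the discrepancy principle, at the first index $k_*$ with $\rho_{k_*}\le\tau\delta$, where $\tau>1$ is arbitrary. For $\delta=0$ we put $k_*=\infty$.

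Convergence of Landweber iteration was proven in [3], and that of steepest descent in [12], under the tangential cone condition

$$\|F(c)-F(\tilde c)-F'(c)(c-\tilde c)\|\le\eta\|F(c)-F(\tilde c)\|\qquad(\eta<\tfrac12). \tag{1.6}$$

Neubauer and Scherzer [10] obtained the rate $O(k^{-1/2})$ for both step sizes (1.5) and exact data. They assumed a range invariance condition and the source condition

$$c^\dagger-c_0\in\mathcal R\big((F'(c^\dagger)^*F'(c^\dagger))^\nu\big) \tag{1.7}$$

with $\nu=\frac12$, and they illustrated these assumptions with problem (1.1). Kindermann [8] weakened (1.6), and projected iterations are analysed in [5] under conditions of convexity type.

For problem (1.1) this theory is local. Indeed, (1.6) does not hold on $K$ for any finite $\eta$, as one sees by taking $c=0$ and a constant $\tilde c\to\infty$. Moreover, along constant coefficients $c\to\infty$ the gradient tends to zero while the residual does not. A global result must therefore exclude that the iterates escape to infinity.

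The global approaches we know of change the functional or the starting point. Examples are convexification [1], the relaxations in [4] and [13], and the separately computed initial guess in [11]; the last two papers include (1.1) with $f=0$. Gradient methods for problems with a convex reparametrization are studied in [2]. The set $F(K)$ is convex, but [2] requires a reparametrization with a globally Lipschitz continuous inverse, which $F$ does not have.

We prove under (1.2) and (1.4) that, for **every** $c_0\in K$,

$$\|c_k-c^\dagger\|\to0\quad(\delta=0,\ k\to\infty)\qquad\text{and}\qquad\|c_{k_*}-c^\dagger\|\to0\quad(\delta\to0).$$

The main step is an a priori bound, proven in Section 2. The iterates can grow only where $s_k>0$, and we bound this growth by a power of $\|s_k^+\|$. We then show that the positive part of the error is being removed at a definite rate whenever $s_k^+$ is small compared with the squared residual. Together the two estimates show that $\|c_k\|^2$ grows at most logarithmically as the residual decreases. Section 3 derives convergence from this. In Section 4 we prove rates for $\nu=\frac14$ and strictly positive $c^\dagger\in H^2$.

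We have no result for $f=0$, or for the iteration without truncation and step size control. Nor do we obtain the rate for $\nu=\frac12$, because truncation does not preserve $H^2$.

## 2. A global bound for the iterates

We write $a\lesssim b$ for $a\le Cb$, where $C$ may depend on $\Omega,f,g,c^\dagger,\underline\alpha,\overline\alpha,\mu,\tau$, but not on $c$, $c_0$, $k$ or the data. The maximum principle gives a constant $\kappa>0$ such that, for all $c\in K$ and $q\in L^2$,

$$0\le u(c)\le u(0)\lesssim1,\quad u^\dagger\ge\kappa,\quad|A(c)^{-1}q|\le(-\Delta)^{-1}|q|,\quad A(c)^{-1}1\le u(c)/f_0. \tag{2.1}$$

Since $H^2\subset C^{0,1/2}(\overline\Omega)$, this and the energy estimate yield

$$\|A(c)^{-1}q\|_\infty+\|\nabla A(c)^{-1}q\|\lesssim\|q\|. \tag{2.2}$$

By (2.2) and the resolvent identity, $F$ and $F'$ are bounded and Lipschitz continuous on all of $K$. Since $\|c_{k+1}-c_k\|^2\le\alpha_k\langle s_k,c_{k+1}-c_k\rangle$, the second inequality in (1.4) holds for all $\alpha_k$ below a fixed threshold. Both numbers in (1.5) are at least $\|F'(c_k)\|^{-2}$. This justifies the remarks on step sizes in Section 1.

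We use Kato's inequality $-\Delta v^+\le-1_{\{v>0\}}\Delta v$ for $v\in H^2$ (see [6]), and the fact that a weak inequality $-\Delta v\le q$ is preserved under finite maxima. Furthermore, if $0\le\varphi\in H_0^1$ and $-\Delta\varphi\le q$ with $0\le q\in L^2$, then

$$\int\nabla\varphi\cdot\nabla\zeta\le\int q\zeta\quad(0\le\zeta\in H^1\cap L^\infty),\qquad\|\varphi\|_\infty\lesssim\|\varphi\|^{1/4}\|q\|^{3/4}. \tag{2.3}$$

For the first estimate, test with $\zeta\min\{\varphi/t,1\}$ and let $t\to0$. For the second, note that $\varphi\le(\lambda-\Delta)^{-1}(\lambda\varphi+q)$ for $\lambda>0$. Agmon's inequality gives $\|(\lambda-\Delta)^{-1}\|_{L^2\to L^\infty}\lesssim\lambda^{-1/4}$, and we take $\lambda=\|q\|/\|\varphi\|$.

In the next four lemmas $c\in K\setminus\{c^\dagger\}$ is arbitrary. We abbreviate

$$A=A(c),\quad u=u(c),\quad e=c-c^\dagger,\quad w=u-u^\dagger,\quad p=A^{-1}w,\quad s=up,$$

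$$\omega=\|w\|,\quad G=\|s^+\|,\quad E=1+\|e^+\|^2,\quad P=\langle e^+,s^+\rangle,\quad Q=\langle e^+,s^-\rangle .$$

Thus $2(P-Q)$ is the derivative of $E$ in the descent direction $s$. Note that $G\lesssim\omega\lesssim1$, and that $\|e\|^2\lesssim E$ because $e^-\le c^\dagger$. Equation (1.1) implies

$$Aw=-eu^\dagger,\qquad cu=c^\dagger u^\dagger+\Delta w,\qquad-\Delta w\le b:=1+\|c^\dagger u^\dagger\|_\infty. \tag{2.4}$$

Applying (2.3) to $w^+$ and $|w|$ we get

$$\|w^+\|_\infty\lesssim\omega^{1/4},\qquad\|w\|_\infty\lesssim\omega^{1/4}\|e\|^{3/4}. \tag{2.5}$$

We first construct a regular majorant of $w$, using the penalization device of Lewy and Stampacchia [9].

**Lemma 2.1.** *For $\theta>0$ and $0<\varepsilon\le1$ there is $\Theta\in H^2\cap H_0^1$ with*

$$\Theta\ge0,\qquad\Theta+\theta\ge w,\qquad-b\le\Delta\Theta\le\varepsilon,\qquad\|\Theta\|\lesssim\varepsilon^{-1/2}(\omega+\theta).$$

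*For $\varphi$ and $q$ as in (2.3) it satisfies*

$$\int\varphi\Delta w\le\varepsilon\|\varphi\|_1+\int q(\Theta+\theta-w). \tag{2.6}$$

**Proof.** Put $T(t)=\max\{-\varepsilon,\min\{bt,b\}\}$. Since $T$ is bounded, continuous and nondecreasing, convex minimization yields a solution $\Theta\in H^2\cap H^1_0$ of

$$-\Delta\Theta=T\big((w^+-\Theta)/\theta\big).$$

The right-hand side is positive where $\Theta<0$, so testing with $\Theta^-$ gives $\Theta\ge0$. Where $w>\Theta+\theta$ we have $-\Delta\Theta=b\ge-\Delta w$, so testing with $(w-\Theta-\theta)^+$ gives $w\le\Theta+\theta$. Testing with $\Theta^2$ gives

$$\varepsilon\int_{\{\Theta>w^++\theta\}}\Theta^2\le b\int_{\{\Theta<w^+\}}\Theta^2\le b\omega^2,$$

which implies the bound on $\|\Theta\|$. Finally, with $\zeta=\Theta+\theta-w\ge0$ we have $\int\varphi\Delta w=\int\varphi\Delta\Theta+\int\nabla\varphi\cdot\nabla\zeta$. Thus (2.6) follows from (2.3) ■

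The next estimate limits the growth of $E$. Its constant does not depend on the size of $c$.

**Lemma 2.2.** *We have $\|p^+\|_1\lesssim G$ and $P\lesssim G+(\omega G)^{2/3}$.*

**Proof.** Testing $Ap=w$ with $p^+$ gives $\int wp^+\ge0$. On $\{u<\kappa/2\}$ we have $w\le-\kappa/2$, and on the complement $p^+\le2s^+/\kappa$. As $w$ is bounded, the first assertion follows.

For the second we may assume $G>0$. Let $0<\theta\le\kappa/2$, take $\Theta$ from Lemma 2.1 with $\varepsilon=1$, and put $\varphi=(p-\theta\Theta)^+\le p^+$. Where $\varphi>0$ we have $p>0$ and hence

$$-\Delta(p-\theta\Theta)=w-cp+\theta\Delta\Theta\le w+\theta .$$

Therefore $-\Delta\varphi\le q:=(w+\theta)^+1_{\{\varphi>0\}}$.

Where $q>0$ we have $w>-\theta$. Consequently $u\ge\kappa/2$ there, and both $q$ and $\Theta+\theta-w$ are at most $\Theta+2\theta\le p/\theta+2\theta$. Now (2.6) gives

$$\int\varphi\Delta w\lesssim G+G^2/\theta^2+\theta^2 .$$

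From $e^+\le c$, $p^+\le\varphi+\theta\Theta$ and (2.4) we obtain

$$P\le\int c^\dagger u^\dagger(\varphi+\theta\Theta)+\int\varphi\Delta w+\theta\int w\Delta\Theta\lesssim G+\theta\omega+\theta^2+G^2/\theta^2 .$$

It remains to choose $\theta$ as a small fixed multiple of $\min\{G^{1/2},(G^2/\omega)^{1/3}\}$ ■

A lower bound for $Q$ is harder to obtain, since the factor $u$ in $s=up$ is small where $c$ is large. We need information on the set where $u$ is small. The covering argument below is of the type used by Krylov and Safonov [7].

**Lemma 2.3.** *For $0<\sigma_0\le\kappa/2$ put*

$$S=\{u<\sigma_0\},\qquad\ell=\omega^{1/64},\qquad S'=\{x\in S:\operatorname{dist}(x,\partial\Omega)\ge\ell\}.$$

*There is $\omega_1>0$ such that $\omega\le\omega_1$ implies*

$$|S|\lesssim\omega^2\lesssim\int_{\Omega\setminus S}w^2,\qquad|S'|\lesssim\omega^{17/8}.$$

*Neither $\omega_1$ nor the constants depend on $c$ or $\sigma_0$.*

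**Proof.** On $S$ we have $w\le-\kappa/2$, whence $|S|\lesssim\omega^2$.

By the cone property of $\Omega$ there are $a\in(0,1)$ and $t_0>0$ such that each $x\in\Omega$ has a unit vector $\xi$ with $B(x+t\xi,3at)\subset\Omega$ for $0<t\le t_0$. Let $x\in S$. The proportion of $B(x+t\xi,at)$ occupied by the open set $S$ is $1$ for small $t$. It is less than $\frac12$ for $t=t_0$ if $\omega_1$ is small. Hence there is a ball $B=B(z,r)$ with

$$|B\cap S|=\tfrac12|B|,\qquad B(z,3r)\subset\Omega,\qquad x\in B(z,2r/a),\qquad r^d\lesssim\omega^2 .$$

By (2.4), the function

$$v=\|w^+\|_\infty-w+\frac b{2d}\big(9r^2-|\cdot-z|^2\big)$$

is nonnegative and superharmonic in $B(z,3r)$, and $v\ge\kappa/2$ on $B\cap S$. The mean value inequality on balls of radius $2r$ gives $v\ge2^{-d-2}\kappa$ on $B$. If $\omega_1$ is small, (2.5) then yields $w\le-2^{-d-3}\kappa$ on $B$, and so $|B|\lesssim\int_{B\setminus S}w^2$. Vitali's covering lemma, applied to the balls $B(z,2r/a)$, shows that $|S|\lesssim\int_{\Omega\setminus S}w^2$. Since $\int_Sw^2\lesssim|S|$, the first assertion is proven.

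Next we claim that, whenever $B(z,2L)\subset\Omega$,

$$\int_{B(z,L)}|w|^{5/2}\lesssim L^d\big(L^2+L^{-d/2}\|w\|_{L^2(B(z,2L))}\big)^{5/2}. \tag{2.7}$$

After rescaling to balls $B_1\subset B_2$, we have $\Delta w+bL^2\ge0$. Testing this inequality with a cut-off function gives $\|\Delta w\|_{L^1(B_{3/2})}\lesssim L^2+\|w\|_{L^2(B_2)}$. For $d\le3$ the fundamental solution lies in $L^{5/2}_{\rm loc}$, so the Newtonian potential of $1_{B_{3/2}}\Delta w$ obeys the same bound in $L^{5/2}(B_2)$. Its difference from $w$ is harmonic in $B_{3/2}$, and is thus bounded on $B_1$ by a multiple of its $L^2(B_{3/2})$-norm. This proves (2.7).

Take $L=\omega^{1/2}$, so that $2L<\ell$ for small $\omega_1$. Cover $S'$ by $O(L^{-d})$ balls of radius $L$ with centres in $S'$ whose doubles have bounded overlap. Summing (2.7) gives

$$|S'|\lesssim L^5+L^{-3/4}\omega^{5/2}\lesssim\omega^{17/8}\qquad■$$

**Lemma 2.4.** *With $\beta=1/128$ we have*

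$$\omega^2\lesssim G+\big(1+\omega^\beta\sqrt E\big)Q. \tag{2.8}$$

**Proof.** By (2.4), $\omega^2=\langle Aw,p\rangle=-\int eu^\dagger p$. Lemma 2.2 and $e^-\le c^\dagger$ give $\int e^-u^\dagger p^+\lesssim G$. Hence, for every $\sigma>0$,

$$\omega^2\le CG+\frac{CQ}\sigma+\int_{\{u<\sigma\}}e^+u^\dagger p^-. \tag{2.9}$$

By (2.1) we have $|p|\lesssim u$, so the last integral is $\lesssim\sigma\sqrt E$. If $\omega$ exceeds a fixed positive number, (2.8) follows on taking for $\sigma$ a small multiple of $E^{-1/2}$.

Now let $\omega\le\omega_1$ and $\sigma\le\sigma_0$, in the notation of Lemma 2.3. Every $v\in H^2\cap H_0^1$ satisfies

$$v^-\le\sigma_0^{-1}\|v\|_\infty u+A^{-1}\big(1_S(Av)^-\big). \tag{2.10}$$

Indeed, let $\psi$ be the sum of $v$ and the right-hand side. Then $\psi\ge0$ outside $S$ and on $\partial\Omega$, and $A\psi\ge0$ in $S$. Testing with $\psi^-$ shows that $\psi\ge0$.

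Choose a smooth function $0\le\chi\le1$ that equals $1$ within distance $\ell$ of $\partial\Omega$, vanishes beyond distance $3\ell$, and satisfies $|\nabla\chi|+|\Delta\chi|\lesssim\ell^{-2}$. By (2.1) and the embedding into $C^{0,1/2}$ we have $\|p\|_\infty\lesssim\omega$ and $\|\chi p\|_\infty\lesssim\omega\ell^{1/2}$. We use (2.10) with $v=\chi p$ on $S\setminus S'$ and with $v=p$ on $S'$. This gives

$$p^-\le C\sigma_0^{-1}\omega\,(\ell^{1/2}+1_{S'})\,u+p_1+p_2\qquad\text{on }S, \tag{2.11}$$

where

$$p_1=A^{-1}(1_Sw^-),\qquad p_2=A^{-1}q_2,\qquad q_2=1_{S'}|2\nabla\chi\cdot\nabla p+p\Delta\chi| .$$

We insert the three terms of (2.11) into (2.9). By Lemma 2.3 the first contributes at most

$$C\sigma_0^{-1}\sigma\sqrt E\,\omega\big(\ell^{1/2}|S|^{1/2}+|S'|^{1/2}\big)\lesssim\sigma_0^{-1}\sigma\sqrt E\,\omega^{2+\beta}.$$

For the second, (2.4) gives $\int eu^\dagger p_1=\int_Sw^2$, while (2.1) gives $\|p_1\|_1=\int_Sw^-A^{-1}1\lesssim\sigma_0|S|$. Therefore

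$$\int e^+u^\dagger p_1\le\int_Sw^2+C\sigma_0\omega^2 .$$

For the third, testing $Ap_2=q_2$ with $\min\{p_2/t,1\}$ and letting $t\to0$ gives $\int cp_2\le\|q_2\|_1$. By (2.2),

$$\int e^+u^\dagger p_2\lesssim\ell^{-2}\omega|S'|^{1/2}\lesssim\omega^{2+1/32}.$$

We subtract $\int_Sw^2$ from both sides of (2.9) and use Lemma 2.3 once more to obtain

$$\omega^2\lesssim\int_{\Omega\setminus S}w^2\lesssim G+\frac Q\sigma+\Big(\sigma_0+\omega^{1/32}+\frac\sigma{\sigma_0}\sqrt E\,\omega^\beta\Big)\omega^2,$$

with constants independent of $\sigma_0$ and $\sigma$. Put $\sigma=\sigma_0^2/(1+\omega^\beta\sqrt E)$. If $\sigma_0\le1$ and $\omega_1$ are fixed small enough, the last term is absorbed by the left-hand side, and (2.8) follows ■

We now return to the iteration. An index $k$ marks quantities belonging to $c_k$, and we set

$$h_k=c_{k+1}-c_k,\qquad n_k=h_k-\alpha_ks_k,\qquad D_k=\rho_k^2-\rho_{k+1}^2 .$$

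Pointwise we have $h_k^2\le\alpha_kh_ks_k$ and $0\le n_k\le\alpha_ks_k^-$. Where $n_k>0$ we have $c_{k+1}=0$, and so $e_k^+\le c_k=|h_k|$. With (1.4) it follows that

$$\|h_k\|^2+\|s_k^+\|^2+\langle e_k^+,n_k\rangle\lesssim\langle h_k,s_k\rangle\lesssim D_k. \tag{2.12}$$

**Proposition 2.5.** *Let (1.2) and (1.4) hold, and let $\delta=0$ and $c_0\in K$. As long as $\omega_k>0$,*

$$\|e_k\|^2\lesssim1+\|c_0\|^2+\log(\omega_0/\omega_k). \tag{2.13}$$

*For every $\varepsilon>0$ there is an index $k_0$, independent of the choice of step sizes in (1.4), such that $\omega_k(1+\|e_k\|)^3\le\varepsilon$ for all $k\ge k_0$.*

**Proof.** We first show that every $c\in K\setminus\{c^\dagger\}$ sat;isfies

$$P\le\tfrac12Q+C\big(1+\omega^{2\beta}E\big)G^2/\omega^2. \tag{2.14}$$

Let $\gamma>0$ be a small constant. If $G\ge\gamma\omega^2$, Lemma 2.2 gives $P\lesssim G^2/\omega^2$. Otherwise $G\lesssim(\omega G)^{2/3}$, and Lemma 2.4 gives $Q\gtrsim\omega^2/(1+\omega^\beta\sqrt E)$. Lemma 2.2 and Young's inequality then yield

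$$P\le CQ^{2/3}(\omega G/Q)^{2/3}\le\tfrac12Q+C\omega^2G^2/Q^2 .$$

So (2.14) holds in both cases.

Next, $E_{k+1}\le E_k+2\langle e_k^+,h_k\rangle+\|h_k\|^2$, where $\langle e_k^+,h_k\rangle=\alpha_k(P_k-Q_k)+\langle e_k^+,n_k\rangle$. Since $\rho_k=\omega_k$, estimates (2.12) and (2.14) imply

$$E_{k+1}+\underline\alpha Q_k\le E_k+C\big(1+\omega_k^{2\beta}E_k\big)D_k/\omega_k^2 .$$

By concavity,

$$D_k/\omega_k^2\le2\log(\omega_k/\omega_{k+1}),\qquad\omega_k^{2\beta-2}D_k\le\beta^{-1}\big(\omega_k^{2\beta}-\omega_{k+1}^{2\beta}\big).$$

The terms in the second inequality have a bounded sum. The discrete Gronwall inequality therefore gives

$$E_k+\sum_{j<k}Q_j\lesssim E_0+\log(\omega_0/\omega_k), \tag{2.15}$$

which contains (2.13).

By (2.13) there is $\omega_*>0$ such that $\omega_k\le\omega_*$ implies $\omega_k(1+\|e_k\|)^3\le\varepsilon$. Suppose that $\omega_k>\omega_*$. Then (2.12) and (2.15) bound $E_j$ $(j\le k)$ and $\sum_{j<k}(G_j^2+Q_j)$ independently of $k$ and of the step sizes. By Lemma 2.4 the summands have a fixed positive lower bound. Hence $k$ is bounded ■

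## 3. A global convergence result

Once the residual is small in the sense of Proposition 2.5, the error is almost monotone, even if it is still large and the data are perturbed. As in [8], an increase of the error is paid for by a decrease of the residual.

**Lemma 3.1.** *Let (1.2) and (1.4) hold. There is a constant $\varepsilon_0>0$ such that, if*

$$\rho_m(1+\|e_m\|)^3\le\varepsilon_0 \tag{3.1}$$

*for some index $m$, then for all indices $m\le k\le l\le k_*$*

$$\|e_l\|^2+\sum_{j=k}^{l-1}\big(\rho_j^2+\langle c^\dagger,n_j\rangle\big)\lesssim\|e_k\|^2+\rho_k^2. \tag{3.2}$$

**Proof.** Put $R=2(1+\|e_m\|)$. Let $m\le j<k_*$ with $\|e_j\|\le R$. We may assume $\rho_j>0$, since the iteration is stationary otherwise. As $\omega_j\le2\rho_j$, estimate (2.5) gives

$$\|w_j\|_\infty^2\lesssim\rho_j^{1/2}R^{3/2}\lesssim\varepsilon_0^{1/2}.$$

For small $\varepsilon_0$ we thus have $u_j\ge\kappa/2$, and the weight $\psi=u^\dagger/u_j$ lies between two positive constants. By (2.4),

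$$\langle\psi e_j,s_j\rangle=-\langle w_j,u_j-y^\delta\rangle\le-(1-\tau^{-1})\rho_j^2 .$$

Since $e_{j+1}=-c^\dagger$ where $n_j>0$, and $1-\psi=w_j/u_j$, we have

$$\langle e_{j+1},h_j\rangle=\alpha_j\langle\psi e_j,s_j\rangle+\alpha_j\langle\psi h_j,s_j\rangle-\langle\psi c^\dagger,n_j\rangle+\langle(w_j/u_j)e_{j+1},h_j\rangle .$$

By (2.12) the second and fourth terms together are $\lesssim D_j+\|w_j\|_\infty\|e_j\|D_j^{1/2}$. We now use $\|e_{j+1}\|^2-\|e_j\|^2\le2\langle e_{j+1},h_j\rangle$, Young's inequality, and $\rho_j^{-3/2}D_j\le4(\rho_j^{1/2}-\rho_{j+1}^{1/2})$. With a constant $\gamma>0$ this gives

$$\|e_{j+1}\|^2+\gamma\big(\rho_j^2+\langle c^\dagger,n_j\rangle\big)\le\Big(1+CR^{3/2}\big(\rho_j^{1/2}-\rho_{j+1}^{1/2}\big)\Big)\|e_j\|^2+CD_j .$$

For small $\varepsilon_0$ the product of the factors in front of $\|e_j\|^2$ over $j\ge m$ is at most $2$. Induction gives $\|e_l\|^2\le2(\|e_m\|^2+C\rho_m^2)\le R^2$ for $m\le l\le k_*$. So the last displayed estimate holds for all $m\le j<k_*$, and iterating it from $k$ to $l$ proves (3.2) ■

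From now on constants may also depend on $c_0$. If the iterates are bounded in $L^2$, then (2.2), (2.4) and the fact that $H^2$ is an algebra yield

$$\|w_k\|_{H^2}\lesssim\|e_k\|,\qquad\|p_k\|_{H^2}+\|s_k\|_{H^2}\lesssim\rho_k, \tag{3.3}$$

where $p_k=A(c_k)^{-1}(u_k-y^\delta)$. We come to the main result.

**Theorem 3.2.** *Let (1.2) and (1.4) hold and let $\delta=0$. For every $c_0\in K$ the iterates (1.3) satisfy*

$$\|c_k-c^\dagger\|\to0\qquad\text{and}\qquad\|F(c_k)-u^\dagger\|=o(k^{-1/2}).$$

**Proof.** If $\omega_k=0$ for some $k$, then $c_k=c^\dagger$ by (2.4) and the iteration is stationary. We exclude this case. Proposition 2.5 and Lemma 3.1 show that $(c_k)$ is bounded and $\sum\omega_k^2<\infty$. Since $(\omega_k)$ is nonincreasing, $\omega_k=o(k^{-1/2})$.

For $\psi\in C_c^\infty(\Omega)$ we have $\langle e_ku^\dagger,\psi\rangle=-\langle w_k,A(c_k)\psi\rangle\to0$, so $e_k\to0$ weakly. It now suffices to prove $\|e_k^+\|\to0$. For then $\|e_k^-\|_1=\|e_k^+\|_1-\int e_k\to0$, and $e_k^-\le c^\dagger$ is uniformly bounded.

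Iterating $e_{j+1}=\max\{e_j+\alpha_js_j,-c^\dagger\}$ gives, for $l>k$,

$$e_l^+=\max\Big\{0,\ \ e_k+\sum_{i=k}^{l-1}\alpha_is_i,\ \ \max_{k<j\le l}\Big(-c^\dagger+\sum_{i=j}^{l-1}\alpha_is_i\Big)\Big\}.$$

Fix $k$ and $\varepsilon\in(0,1]$. Choose $\tilde e,\tilde c\in C_c^\infty(\Omega)$ within $L^2$-distance $\varepsilon$ of $e_k$ and $c^\dagger$. Let $\varphi$ be the right-hand side above with $e_k,c^\dagger$ replaced by $\tilde e,\tilde c$. Then $0\le\varphi\in H_0^1$, $\|\varphi-e_l^+\|\le2\varepsilon$, and

$$-\Delta\varphi\le q:=|\Delta\tilde e|+|\Delta\tilde c|+\sum_{i=k}^{l-1}\alpha_i|\Delta s_i| .$$

For large $l$ we have $u_l\ge\kappa/2$ by (2.5). Moreover, $e_lu_l=\Delta w_l-c^\dagger w_l$. Lemma 2.1, applied to $w_l$ with $\theta=\omega_l$, therefore gives

$$\frac\kappa2\|e_l^+\|^2\le\int\varphi\,e_lu_l+C\varepsilon\le C\big(\varepsilon+\omega_l+\varepsilon^{-1/2}\omega_l\|q\|\big).$$

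By (3.3) and the inequality $\omega_l\le\omega_i$ for $i<l$, we conclude that

$$\limsup_{l\to\infty}\|e_l^+\|^2\lesssim\varepsilon+\varepsilon^{-1/2}\sum_{i\ge k}\omega_i^2 .$$

The assertion follows on letting $k\to\infty$ and then $\varepsilon\to0$ ■

The passage to perturbed data follows the pattern of [3].

**Theorem 3.3.** *Let (1.2) and (1.4) hold, and let $\tau>1$ and $c_0\in K$. There is $\delta_0>0$, depending on $c_0$, such that for $0<\delta\le\delta_0$ we have $k_*\lesssim\delta^{-2}$ and $\|c_k\|\lesssim1$ for $k\le k_*$. Moreover,*

$$\|c_{k_*}-c^\dagger\|\to0\qquad(\delta\to0).$$

**Proof.** Consider any sequence of iterations starting at $c_0$ whose noise levels tend to zero. Along a subsequence, $\alpha_k$ converges for every $k$. By continuity each iterate converges as well, and the limits form an iteration that satisfies (1.3) and (1.4) with exact data.

Take $k_0$ from Proposition 2.5 with $\varepsilon=\varepsilon_0/2$. The preceding observation shows, by contradiction, that (3.1) holds with $m=k_0$ whenever $\delta$ is below some $\delta_0>0$. The first $k_0$ iterates are bounded because $\|h_k\|\lesssim1$. Lemma 3.1 now bounds $\|c_k\|$ for $k\le k_*$, and it also bounds $\sum_{k<k_*}\rho_k^2$. In particular, $k_*\lesssim\delta^{-2}$.

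For the last assertion, take a subsequence as above and denote the limit iterates by $\bar c_k$. We may assume that $k_*$ is either constant or tends to infinity. In the first case $F(\bar c_{k_*})=u^\dagger$, so $c_{k_*}\to\bar c_{k_*}=c^\dagger$. In the second case (3.2) gives, for every $k\ge k_0$,

$$\limsup\|c_{k_*}-c^\dagger\|^2\lesssim\|\bar c_k-c^\dagger\|^2+\|F(\bar c_k)-u^\dagger\|^2 .$$

By Theorem 3.2 the right-hand side tends to zero as $k\to\infty$ ■

## 4. Convergence rates from distant initial guesses

The range of $F'(c^\dagger)^*$ is $H^2\cap H_0^1$. By interpolation, (1.7) with $\nu=\frac14$ therefore means $c_0-c^\dagger\in H_0^1$. For linear problems this source condition gives the rates $k^{-1/4}$ and $\delta^{1/3}$. We show that the same rates hold here, whatever the size of $c_0-c^\dagger$. As in [10: Lemma 2.2], we bound the source norm of the error by a convergent product.

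**Theorem 4.1.** *Let (1.2) and (1.4) hold. Assume in addition that $c^\dagger\in H^2$ and $\inf c^\dagger>0$, and let $c_0\in K$ satisfy $c_0-c^\dagger\in H_0^1$. Then*

$$\|c_k-c^\dagger\|=O(k^{-1/4})\quad(\delta=0)\qquad\text{and}\qquad\|c_{k_*}-c^\dagger\|=O(\delta^{1/3})\quad(\delta\to0).$$

**Proof.** Let $\delta\le\delta_0$ and let $k_0$ be as in the previous proof. We may again assume $\rho_k>0$ for $k<k_*$. By induction $v_k=e_k/u^\dagger$ belongs to $H_0^1$; put $z_k=\|\nabla v_k\|$. From (2.4), the boundedness of $c_k$ and $H^1\subset L^4$ we get

$$\|e_k\|^2=-\langle A(c_k)w_k,v_k\rangle\lesssim\|\nabla w_k\|z_k,\qquad\|\nabla w_k\|^2\lesssim\|e_k\|\omega_k, \tag{4.1}$$

and consequently

$$\|e_k\|^3\lesssim\omega_kz_k^2\qquad(k\le k_*). \tag{4.2}$$

Let $k<k_*$, so that $\omega_k\le2\rho_k$, and omit the index $k$. Since $s/u^\dagger=p+wp/u^\dagger$, we have

$$-\Delta(s/u^\dagger)=w+(u^\dagger-y^\delta)-c^\dagger p-ep-\Delta(wp/u^\dagger).$$

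We multiply by $v=-Aw/(u^\dagger)^2$ and estimate the resulting terms. For the first we integrate by parts and use $\nabla u^\dagger\in L^6$ and $\|w\|_3^2\lesssim\omega\|\nabla w\|$. For the others we use (3.3). With a constant $\gamma>0$ we obtain

$$\begin{aligned}
\langle v,w\rangle&\le-\gamma\|\nabla w\|^2+C\rho^2, & |\langle v,u^\dagger-y^\delta\rangle|&\lesssim\delta\|e\|,\\
|\langle v,c^\dagger p\rangle|&=|\langle w,A(c^\dagger p/(u^\dagger)^2)\rangle|\lesssim\rho^2, & |\langle v,ep+\Delta(wp/u^\dagger)\rangle|&\lesssim\rho\|e\|^2 .
\end{aligned}$$

By (4.1) and Young's inequality, the function $\tilde v=v+\alpha s/u^\dagger$ thus satisfies

$$\|\nabla\tilde v\|^2\le(1+C\rho^2)z^2+C\big(\rho^2+\delta^{4/3}z^{2/3}\big).$$

Now $v_{k+1}=\tilde v+n/u^\dagger$, and $v_{k+1}=-c^\dagger/u^\dagger$ where $n>0$. Therefore

$$z_{k+1}^2-\|\nabla\tilde v\|^2\le2\langle\nabla v_{k+1},\nabla(n/u^\dagger)\rangle=2\langle\Delta(c^\dagger/u^\dagger),n/u^\dagger\rangle\lesssim\|n\| .$$

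Let $N=\min\{k_*,\lfloor\delta^{-4/3}\rfloor\}$ if $\delta>0$, and let $N$ be arbitrary if $\delta=0$. Put $Z=1+\max_{k\le N}z_k$. Since $\sum_{k<k_*}\rho_k^2\lesssim1$, the last two estimates give

$$Z^2\lesssim Z^{2/3}+\sum_{k_0\le k<N}\|n_k\|. \tag{4.3}$$

Set $T_k=\sum_{j=k}^{N-1}(\rho_j^2+\|n_j\|_1)$. For $k_0\le k<N$, Lemma 3.1, the bound $\inf c^\dagger>0$ and (4.2) imply

$$T_k\lesssim1,\qquad T_k\lesssim Z^{4/3}\rho_k^{2/3}. \tag{4.4}$$

Since $\|n_k\|_\infty\lesssim\rho_k$, it follows that

$$\|n_k\|\lesssim\|n_k\|_1^{1/2}\rho_k^{1/2}\le(T_k-T_{k+1})\rho_k^{-1/2}\lesssim Z\,\frac{T_k-T_{k+1}}{T_k^{3/4}}\le4Z\big(T_k^{1/4}-T_{k+1}^{1/4}\big).$$

The sum in (4.3) is thus $\lesssim Z$. Hence $Z\lesssim1$, uniformly in $N$ and $\delta$.

Now (4.4) gives $T_k-T_{k+1}\ge\rho_k^2\gtrsim T_k^3$, and so $T_k\lesssim(k-k_0+1)^{-1/2}$. Monotonicity of the residuals yields $k\rho_k^2\le2T_{\lceil k/2\rceil}$. With (4.2) we arrive at

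$$\rho_k\lesssim k^{-3/4},\qquad\|e_k\|\lesssim k^{-1/4}\qquad(1\le k<N). \tag{4.5}$$

This proves the first assertion.

Let $\delta>0$ be small. If $N=k_*$, then (4.2) and $\omega_{k_*}\le(\tau+1)\delta$ give $\|e_{k_*}\|\lesssim\delta^{1/3}$. Otherwise $N=\lfloor\delta^{-4/3}\rfloor$, and (3.2) and (4.5) give

$$\|e_{k_*}\|\lesssim\|e_{N-1}\|+\rho_{N-1}\lesssim\delta^{1/3}\qquad■$$
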